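\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Optimal Public Bases for Distributed Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that cannot disclose their inputs can exchange kernel estimates as coefficients in a basis fixed in advance. We ask how large this public basis must be when the input distribution is unknown. Consider the Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$, and put $\theta=2\nu/d$. For regularity $r\in[1/2,1]$ and effective dimension exponent $s\le 1/(1+\theta)$, the best worst-case squared error achievable with $L$ public functions is of order $L^{-1/s-(2r-1)\theta}$. The lower bound holds for every basis, random or not. The upper bound is attained, without knowledge of $r$ and $s$, by distributed kernel ridge regression with a Lepskii rule and a basis of kernel sections and conditioned Gaussian process paths. The customary bases are polynomially worse. For the Laplace kernel in three dimensions, uniformly drawn centers must outnumber the whole sample to preserve the optimal learning rate, whereas fewer than the square root of the sample size of our functions suffice. For general kernels, with $r>1/2$ and $s<1$, the method needs polynomially fewer functions than the best known counts for random feature ridge regression.
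\end{abstract}

\section{Introduction}

When data are held by several agents and cannot be pooled, a standard remedy is to learn locally and average. For distributed kernel ridge regression (DKRR), averaging preserves the optimal learning rate if the local samples are large enough \cite{zhang,lgz}. However, a local estimate is a combination of kernel sections centered at the local inputs. It cannot be sent in this form without sending the inputs.

Wang, Liu, Lin and Zhou \cite{wang} therefore let each agent approximate its estimate in a common space, spanned by kernel sections at low-discrepancy points, and send the coefficients. Lin \cite{lin} combined this protocol with the Lepskii principle \cite{lepskii}, in order to adapt to the regularity, the effective dimension and the error metric. He uses $L$ uniformly drawn centers, with $L$ at least the largest local sample size, and suggests Sobol points, polynomials, splines and wavelets as substitutes. In all these cases the basis is \emph{public}: it is chosen without reference to the data or their distribution. This raises a question. \emph{How many public functions are needed to represent a rate-optimal estimate, and which functions should they be?}

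Existing results do not settle it. Let $N$ be the total sample size, $r\in[1/2,1]$ the regularity and $s$ the effective dimension exponent. The Nystr\"om method reaches the optimal rate $N^{-2r/(2r+s)}$ with about $N^{s/(2r+s)}$ centers \cite{rcr}, but these are data points. The sketches of \cite{ypw} are also built on the inputs. Data-independent sketches such as \cite{kapralov} aim at spectral approximation of the kernel matrix and do not exploit $r>1/2$. Random features are public, and about $N^{(1+(2r-1)s)/(2r+s)}$ of them suffice \cite{rr}. With problem-dependent sampling the count drops to $N^{(2r-1+s)/(2r+s)}$ \cite{rr}, and this exponent is sharp for the deterministic equivalent of random feature ridge regression \cite{dlm}. These counts concern particular estimators. We know of no earlier determination of the optimum over all public bases for $r>1/2$.

This paper determines the optimum for Mat\'ern kernels, up to constant factors. With $\theta=2\nu/d$, the necessary and sufficient number of public functions is
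\begin{equation}\label{Lstar}
L_*=N^{\frac{s}{2r+s}\cdot\frac{2r}{1+(2r-1)s\theta}} .
\end{equation}
Thus a public basis is as economical as a data-dependent one when $r=1/2$, and must be polynomially larger when $r>1/2$. We attain \eqref{Lstar} with an adaptive DKRR algorithm whose error bound holds for every Mercer kernel. We also show that public centers and the classical substitutes lose a full factor $L$ in squared error when the input distribution is arbitrary. In the RKHS norm the answer is different: no public basis does better than a grid of centers.

\section{Adaptive DKRR with a Public Basis}

This section defines public bases, constructs ours and presents the algorithm.

\subsection{DKRR and public bases}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, scaled so that $K(x,x)\le1$. Let $(\HK,\|\cdot\|_K)$ be its reproducing kernel Hilbert space (RKHS), and write $K_x=K(x,\cdot)$. Agent $j\in\{1,\dots,m\}$ holds a sample $D_j=\{(x_{i,j},y_{i,j})\}_{i=1}^{|D_j|}$. All observations are drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Put
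$$
N=\sum_j|D_j|,\qquad n=\min_j|D_j|,\qquad w_j=|D_j|/N ,
$$
and assume $N\ge3$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, $|\cdot|$ for the Euclidean norm, and $\|f\|_{D_j}^2=|D_j|^{-1}\sum_if(x_{i,j})^2$. Define
$$
L_Kf=\int f(x)K_x\,d\rho_X,\quad L_{K,D_j}f=\frac1{|D_j|}\sum_if(x_{i,j})K_{x_{i,j}},\quad S_{D_j}^Tc=\frac1{|D_j|}\sum_ic_iK_{x_{i,j}} .
$$
The effective dimension is $\mathcal N(\lambda)=\Tr[L_K(L_K+\lambda I)^{-1}]$. Its empirical version $\mathcal N_{D_j}(\lambda)$ has $L_{K,D_j}$ in place of $L_K$. With $y_{D_j}=(y_{i,j})_i$, the local estimates are
$$
f_{D_j,\lambda}=(L_{K,D_j}+\lambda I)^{-1}S_{D_j}^Ty_{D_j},
$$
and DKRR is their average $\sum_jw_jf_{D_j,\lambda}$.

\begin{definition}
A \emph{public space} of dimension at most $L$ is the span of $L$ bounded Borel functions on $\mathcal X$. The functions may be random, but they are independent of the data and their law does not depend on $\rho$.
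\end{definition}

The algorithm uses the constants in the following standard noise condition.

\begin{assumption}\label{A1}
There are $M,\gamma>0$ such that $\varepsilon=y-f_\rho(x)$ satisfies
$$E\big[e^{|\varepsilon|/M}-|\varepsilon|/M-1\,\big|\,x\big]\le\gamma^2/(2M^2)\qquad\text{for all }x\in\mathcal X.$$
\end{assumption}

\subsection{Kernel sections and conditioned Gaussian paths}\label{sec:basis}

Fix a set $\Xi\subset\mathcal X$ of at most $L$ centers, possibly empty. Let $P$ be the orthogonal projection of $\HK$ onto $\operatorname{span}\{K_\xi:\xi\in\Xi\}$, so that $Pg$ is the kernel interpolant of $g$ on $\Xi$. Put $Q=I-P$, and let $\tau\in(0,1]$ satisfy
\begin{equation}\label{tau}
\|QK_x\|_K^2\le\tau\qquad\text{for all }x\in\mathcal X .
\end{equation}

The remaining basis functions serve to approximate the residual $Qg$. Since $x\mapsto K_x$ is uniformly continuous, there is a finite set $\Xi'\supset\Xi$ whose projection $P'$ satisfies $\|(I-P')K_x\|_K^2\le\tau/N$ for all $x$. Let $\mathcal H_1$ be the range of the projection $P_1=P'-P$. Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_L$ in the finite-dimensional Hilbert space $\mathcal H_1$. Up to the discretization, these are paths of the Gaussian process with covariance $K$, conditioned to vanish on $\Xi$.

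Let $\Psi(x)\in\mathbb R^L$ be the point nearest to $L^{-1/2}(\omega_1(x),\dots,\omega_L(x))$ in the centered ball of radius $2\sqrt\tau$. For $a\in\mathbb R^L$ put $\Psi_a(x)=a\cdot\Psi(x)$. A pair $v=(p,a)\in P\HK\times\mathbb R^L$ represents the function
$$
F_v=p+\Psi_a .
$$
These functions form a public space of dimension at most $2L$.

\subsection{The algorithm}

Let $c_0\geq1$ be the absolute constant of Lemma \ref{lem:conc} below. Set
$$
\delta=\frac{c_0\log N}{n},\qquad \mu=\tau\delta,\qquad \lambda_k=2^{-k}\quad\text{for }0\le k\le K^*:=\lfloor\log_2(1/\delta)\rfloor,
$$
where we assume $\delta\le1$. Put $C_1=4\gamma+240M$. The algorithm, which we call Pub-DKRR, has five steps.

\medskip
$\bullet$ \emph{Step 1. Basis.} The global agent collects the sample sizes and publishes $\delta$, $\mu$ and the basis of Section \ref{sec:basis}.

$\bullet$ \emph{Step 2. Local approximation.} For $g\in\HK$ define the linear map $A_jg=(Pg,a_j(g))$, where
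\begin{equation}\label{loc}
a_j(g)=\arg\min_{a\in\mathbb R^L}\ \|Qg-\Psi_a\|_{D_j}^2+\mu|a|^2 .
\end{equation}
Let $\eta_j\geq0$ be the least number such that the minimum in \eqref{loc} is at most $\eta_j\|Qg\|_K^2$ for all $g$. Agent $j$ sends $\eta_j$ and, for every $k$, the coefficients $A_jf_{D_j,\lambda_k}$ and the number $\mathcal N_{D_j}(\lambda_k)$.

$\bullet$ \emph{Step 3. Global approximation.} The global agent returns $\eta=\mu+\max_j\eta_j$ and
$$
v_k=\sum_jw_jA_jf_{D_j,\lambda_k},\quad
U_k=\Big(\frac{\sum_jw_j\mathcal N_{D_j}(\lambda_k)+\log^3N}{N}\Big)^{1/2},\quad
\beta_k=\Big(1+\frac{\eta}{\lambda_k}\Big)^{1/2}.
$$

$\bullet$ \emph{Step 4. Lepskii rule.} For $v=(p,a)$ let
\begin{equation}\label{norm}
\|v\|_{j,k}^2=\|F_v\|_{D_j}^2+(\lambda_k+\eta)\|p\|_K^2+\mu|a|^2 .
\end{equation}
Agent $j$ reports the least index $k=k_j^*\in\{0,\dots,K^*\}$ such that
\begin{equation}\label{lep}
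\|v_k-v_l\|_{j,l}\le5C_1\beta_lU_l\qquad\text{for all }k<l\le K^* .
\end{equation}

$\bullet$ \emph{Step 5. Global estimate.} The output is $\hat f=F_{\hat v}$, where $\hat v=(\hat p,\hat a)=\sum_jw_jv_{k_j^*}$.
\medskip

The number $\eta_j$ is computable. It is the largest eigenvalue of $\mu(\mathbb G_j+\mu|D_j|I)^{-1}\mathbb K_j^Q$, where $\mathbb G_j$ and $\mathbb K_j^Q$ are the Gram matrices of the vectors $\Psi(x_{i,j})$ and $QK_{x_{i,j}}$. Taking $a=0$ in \eqref{loc} gives $\eta_j\le\tau$, so
\begin{equation}\label{eta}
\eta\le2\tau .
\end{equation}
After Step 1, each agent sends and receives $O(L\log N)$ numbers.

The layout of the protocol and the double average in Step 5 are taken from \cite{lin}. The use of a $\lambda$-dependent norm to control two metrics at once follows \cite{bmm}. The changes are the basis, the penalty in \eqref{loc}, the comparison of all pairs on a dyadic grid, and the term $\eta$, which lets the rule account for the approximation error. Unlike the predictor in \cite{lin}, the output lies in the public space, so it can be evaluated without contacting the agents.

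\section{Theoretical Verifications}

We use the customary regularity and capacity conditions.

\begin{assumption}\label{A2}
For some $r\ge1/2$ and $R>0$, $f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le R$.
\end{assumption}

We identify $f_\rho$ with its representative of least norm in $\HK$. Then $f_\rho=L_K^{r-1/2}g_\rho$ with $\|g_\rho\|_K\le R$.

\begin{assumption}\label{A3}
For some $s\in(0,1]$ and $C_0\ge1$, $\mathcal N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$.
\end{assumption}

Under these conditions the benchmark for the squared error is $N^{-2r/(2r+s)}$ \cite{cdv}. The first theorem holds for every kernel.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold with $1/2\le r\le1$. If $L\ge256\log N$ and
\begin{equation}\label{size}
n\ge c_0N^{\frac1{2r+s}}\log N,
\end{equation}
then
\begin{align}
E\|\hat f-f_\rho\|_\rho^2&\le C\Big(N^{-\frac{2r}{2r+s}}+\tau^{2r-1}L^{-\frac1s}+\tau^{2r}\frac{\log N}{n}\Big),\label{up1}\\
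E\|\hat p-f_\rho\|_K^2&\le C\Big(N^{-\frac{2r-1}{2r+s}}+\tau^{2r-1}\Big).\label{up2}
\end{align}
If the Gaussian paths are omitted, that is, if $\Psi=0$, then \eqref{up2} still holds and
\begin{equation}\label{up3}
E\|\hat f-f_\rho\|_\rho^2\le C\big(N^{-\frac{2r}{2r+s}}+\tau^{2r}\big).
\end{equation}
The expectations are over the data and the basis, and $C$ depends only on $M,\gamma,R,C_0,r,s$.
\end{theorem}

Take first $\Xi=\varnothing$ and $\tau=1$. Then $L\asymp N^{2rs/(2r+s)}$ public functions give the optimal rate whenever $n\ge c_0N^{2r/(2r+s)}\log N$, and in particular for a single agent and large $N$. Since
$$(2r-1+s)-2rs=(2r-1)(1-s),$$
this improves polynomially on the counts of \cite{rr,dlm} for all $r>1/2$ and $s<1$. In random feature ridge regression, one parameter must both suppress the noise and permit a good approximation. Here $\lambda_k$ does the first job before the basis is used, and a separate parameter $\mu$ does the second.

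We next show that the term $\tau^{2r-1}L^{-1/s}$ cannot be improved. Let $\mathcal X=[0,1]^d$, and let
\begin{equation}\label{matern}
K(x,x')=c_{\nu,d}\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}(1+|\xi|^2)^{-\nu-d/2}d\xi,\qquad K(x,x)=1,
\end{equation}
be the Mat\'ern kernel of smoothness $\nu>0$. Its RKHS is the restriction of $H^{\nu+d/2}(\mathbb R^d)$ to $\mathcal X$. Put
$$
\theta=2\nu/d,\qquad s_0=1/(1+\theta).
$$
The classical power function estimate \cite{ws,wendland} says that $\sup_x\|QK_x\|_K^2\le Ch^{2\nu}$ when $\Xi$ has fill distance $h$. Hence a regular grid of at most $L$ centers satisfies \eqref{tau} with
\begin{equation}\label{power}
\tau=\min\{1,CL^{-\theta}\}.
\end{equation}

Let $\mathcal P(r,s)$ be the class of distributions satisfying Assumptions \ref{A1}--\ref{A3}, with $M,\gamma,R$ fixed and with $C_0$ fixed and large enough in terms of $\nu$ and $d$. Every marginal satisfies Assumption \ref{A3} with $s=s_0$ (Lemma \ref{lem:eff}). So the relevant range is $0<s\le s_0$, and the class $\mathcal P(r,s_0)$ places no restriction on $\rho_X$.

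\begin{theorem}\label{T2}
Let $K$ be the kernel \eqref{matern}, $0<s\le s_0$, $r\ge1/2$ and $r'=\min\{r,1\}$. Every public space $V$ of dimension at most $L$ satisfies
\begin{equation}\label{low1}
\sup_{\rho\in\mathcal P(r,s)}E\inf_{g\in V}\|g-f_\rho\|_\rho^2\ge cL^{-\frac1s-(2r'-1)\theta}.
\end{equation}
If $V\subset\HK$, then also
\begin{equation}\label{low2}
\sup_{\rho\in\mathcal P(r,s)}E\inf_{g\in V}\|g-f_\rho\|_K^2\ge cL^{-(2r'-1)\theta}.
\end{equation}
Here $c>0$ depends only on $\nu,d,r,s,R$.
\end{theorem}

These bounds apply to every estimator with values in $V$, however much data and communication it uses. By \eqref{power}, they match the second terms of \eqref{up1} and \eqref{up2}. They also show that public spaces saturate at $r=1$, whichever learning algorithm is used.

The number $L_*$ in \eqref{Lstar} solves $L^{-1/s-(2r-1)\theta}=N^{-2r/(2r+s)}$. Theorems \ref{T1} and \ref{T2} therefore answer our question.

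\begin{corollary}\label{cor}
Let $K$ be the kernel \eqref{matern}, $1/2\le r\le1$ and $0<s\le s_0$. If an estimator takes values in a public space and has expected squared error $O(N^{-2r/(2r+s)})$ uniformly over $\mathcal P(r,s)$, then the space has dimension at least a constant times $L_*$. Conversely, Pub-DKRR with grid centers and $L=\lceil L_*+256\log N\rceil$ attains this rate, provided
\begin{equation}\label{size2}
n\ge c_0\max\Big\{N^{\frac1{2r+s}},\ L_*^{-2r\theta}N^{\frac{2r}{2r+s}}\Big\}\log N .
\end{equation}
\end{corollary}

In the same way, \eqref{up2} and \eqref{low2} show that for $1/2<r\le1$ the rate $N^{-(2r-1)/(2r+s)}$ in the RKHS norm needs $L\asymp N^{1/(\theta(2r+s))}$, and that a grid of centers achieves it. In $L^2_{\rho_X}$, by contrast, the customary bases are far from optimal.

\begin{theorem}\label{T3}
Let $K$ be the kernel \eqref{matern} and $1/2\le r\le1$. Suppose that one of the following holds.
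\begin{itemize}
\item[(i)] $\nu+d/2$ is an integer, and $V$ is a public space spanned by $L$ kernel sections $K_{\xi_1},\dots,K_{\xi_L}$.
\item[(ii)] $V$ is a fixed finite-dimensional subspace of $C(\mathcal X)$. For some $b>0$ there are points $x_0,x_1\in\mathcal X$ with $|x_0-x_1|\ge bL^{-1/d}$ and $|g(x_0)-g(x_1)|\le\frac14\|g\|_\infty$ for all $g\in V$.
\end{itemize}
Then, with $c>0$ depending only on $\nu,d,r,R$ and, in case (ii), on $b$,
$$
\sup_{\rho\in\mathcal P(r,s_0)}E\inf_{g\in V}\|g-f_\rho\|_\rho^2\ge cL^{-2r\theta}.
$$
\end{theorem}

Case (i) includes uniformly drawn and low-discrepancy centers, and it is sharp by \eqref{up3}. Condition (ii) is a Bernstein inequality. It holds for algebraic and trigonometric polynomials of degree $O(L^{1/d})$, and for continuous splines of fixed degree on a uniform mesh of width $\asymp L^{-1/d}$, hence for the corresponding spline wavelet spaces. The optimal order for $s=s_0$ is $L^{-1-2r\theta}$, so all these spaces lose a factor $L$.

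Table \ref{tab} gives an example. There, with $L=\max_j|D_j|$ uniform centers, the span may contain no function that approximates $f_\rho$ at the optimal rate. The analysis in \cite{lin} does not meet this obstruction because it applies to the centers a concentration bound for points drawn from $\rho_X$. The span is used there only for tuning, and Theorem \ref{T3} makes no claim about the final predictor of \cite{lin}. Our proofs do not use the results of that paper.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Basis & $r=1/2$ & $r=1$\\
\hline
Data points as centers, not public (sufficient, \cite{rcr}) & $N^{3/7}$ & $N^{3/11}$\\
Best public basis (necessary and sufficient) & $N^{3/7}$ & $N^{24/55}$\\
Data-independent random features (sufficient, \cite{rr}) & $N^{4/7}$ & $N^{7/11}$\\
Public centers (necessary and sufficient) & $N^{12/7}$ & $N^{12/11}$\\
\hline
\end{tabular}
\caption{Basis size for the optimal rate with $K(x,x')=e^{-|x-x'|}$ on $[0,1]^3$ and arbitrary $\rho_X$, so that $\theta=1/3$ and $s=3/4$. Logarithms are omitted in the two cited rows.}\label{tab}
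\end{table}

\begin{remark}
The cost of a public basis is not special to Mat\'ern kernels. Let $K$ be any kernel and $\pi$ any marginal, with integral operator $L_\pi$ and eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. For $x\in\mathcal X$ take $\rho_X=(\pi+\delta_x)/2$, where $\delta_x$ is the point mass at $x$, and take $f_\rho=K_x/2$. Assumption \ref{A2} holds with $r=R=1$, and the effective dimension exceeds that of $\pi$ by at most one. If $\Pi_V$ is the projection onto $V$ in $L^2_\pi$, then
$$
\int\inf_{g\in V}\|K_x-g\|_{L^2_\pi}^2\,d\pi(x)=\|(I-\Pi_V)L_\pi\|_{HS}^2\ge\sum_{i>L}\sigma_i^2 .
$$
When $\sigma_i\asymp i^{-1/s}$, some $x$ therefore forces an expected squared error of order at least $L^{1-2/s}$. The top eigenspace of $L_K$ achieves $L^{-2/s}$.
\end{remark}

\begin{remark}
Condition \eqref{size} is the condition of \cite{lin} with $\log N$ in place of $\log^3N$. The second entry in \eqref{size2} is inactive if $r=1/2$. For $s=s_0$ it equals $L_*$, and it is then inactive for all $r$ if $\nu\ge d/4$. In other cases it can be a further restriction, and we do not know whether it can be removed with $O(L\log N)$ numbers per agent. Also, our results concern the dimension of the basis. Generating the paths needs no data but may be expensive, since $\Xi'$ is large. We make no formal privacy claim for the coefficients.
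\end{remark}

\section{Proofs}

For the upper bound, interpolation on $\Xi$ leaves a residual of RKHS norm $O(\tau^{r-1/2})$. The Gaussian paths then approximate this residual with a further gain of $L^{-1/(2s)}$. Combining a deterministic coarse approximation with a random one is an idea from the theory of widths and of Monte Carlo approximation \cite{kashin,mathe}. For $r=1/2$, the gap in Theorem \ref{T3} corresponds to the known gap between classical spaces and Kolmogorov widths in the uniform norm \cite{kashin}.

For the lower bound, a few heavy atoms at an unknown location make a narrow function regular, while many light atoms force it to be approximated everywhere. Throughout, $c$ and $C$ denote positive constants with the dependence stated in the theorem being proved.

\subsection{Operator perturbation and local approximation}

We use the Cordes inequality \cite{furuta}: $\|A^uB^u\|\le\|AB\|^u$ for positive operators $A,B$ and $0<u\le1$. We also use the following standard consequence of the Bernstein inequality for operators; see \cite{minsker}, \cite[Chapter 7]{tropp} and \cite{rcr}.

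\begin{lemma}\label{lem:conc}
There is an absolute constant $c_0\ge1$ with the following property. Let $Z$ be a random vector in a separable Hilbert space with $\|Z\|^2\le6$, and let $\Sigma=E[Z\otimes Z]$. Let $3\le N$, $n\le N$ and $\delta=c_0n^{-1}\log N$, and let $\hat\Sigma$ be the empirical version of $\Sigma$ from at least $n$ independent copies of $Z$. Then, with probability at least $1-N^{-9}$,
$$
\tfrac12(\Sigma+\delta I)\preceq\hat\Sigma+\delta I\preceq\tfrac32(\Sigma+\delta I).
$$
\end{lemma}

Condition on the basis, and apply the lemma on each agent to
$$
Z(x)=\big(PK_x,\ \tau^{-1/2}QK_x,\ \tau^{-1/2}\Psi(x)\big),
$$
whose squared norm is at most $1+1+4$. The inner product of $Z(x)$ with $(Pg,\sqrt\tau\,Qg,\sqrt\tau\,a)$ is $g(x)+\Psi_a(x)$. Put $\Gamma(g,a)=\delta\|Pg\|_K^2+\mu\|Qg\|_K^2+\mu|a|^2$. We obtain an event $\mathcal E_1$ of probability at least $1-N^{-8}$, depending only on the inputs and the basis, on which
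\begin{equation}\label{equiv}
\tfrac12\big(\|g+\Psi_a\|_\rho^2+\Gamma(g,a)\big)\le\|g+\Psi_a\|_{D_j}^2+\Gamma(g,a)\le\tfrac32\big(\|g+\Psi_a\|_\rho^2+\Gamma(g,a)\big)
\end{equation}
for all $j$, $g$ and $a$.

Define $\|v\|_{\rho,k}$ and $\eta_\rho$ as $\|v\|_{j,k}$ and $\eta_j$ were defined, with $\|\cdot\|_\rho$ in place of $\|\cdot\|_{D_j}$. Since $\mu\le\delta\le\lambda_k$, \eqref{equiv} gives
\begin{equation}\label{equiv2}
\tfrac12\|v\|_{\rho,k}^2\le\|v\|_{j,k}^2\le\tfrac32\|v\|_{\rho,k}^2,\qquad L_K+\lambda_kI\preceq2(L_{K,D_j}+\lambda_kI).
\end{equation}

\begin{lemma}\label{lem:loc}
On $\mathcal E_1$, for all $j,k$ and $g\in\HK$,
\begin{align}
\|A_jg\|_{\rho,k}&\le2\beta_k\|(L_{K,D_j}+\lambda_kI)^{1/2}g\|_K,\label{stab}\\
\|F_{A_jg}-g\|_\rho^2&\le2\eta\|Qg\|_K^2,\label{appr}\\
\eta&\le\tfrac32(\eta_\rho+\mu).\label{etarho}
\end{align}
\end{lemma}

\begin{proof}
Write $a=a_j(g)$. Since $F_{A_jg}=g-(Qg-\Psi_a)$, the definition of $\eta_j$ gives
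$$
\|A_jg\|_{j,k}^2\le2\|g\|_{D_j}^2+2\eta_j\|Qg\|_K^2+(\lambda_k+\eta)\|Pg\|_K^2\le2\beta_k^2\big(\|g\|_{D_j}^2+\lambda_k\|g\|_K^2\big).
$$
With \eqref{equiv2} this proves \eqref{stab}. The left inequality in \eqref{equiv}, applied to $(Qg,-a)$, gives
$$
\|Qg-\Psi_a\|_\rho^2\le2\big(\|Qg-\Psi_a\|_{D_j}^2+\mu|a|^2+\mu\|Qg\|_K^2\big)\le2\eta\|Qg\|_K^2,
$$
which is \eqref{appr}. Finally, apply the right inequality in \eqref{equiv} to $(Qg,-a)$ for arbitrary $a$, and minimize over $a$. This yields $\eta_j+\mu\le\frac32(\eta_\rho+\mu)$ for every $j$.
\end{proof}

\begin{lemma}\label{lem:res}
Under Assumption \ref{A2} with $1/2\le r\le1$, we have $\|Qf_\rho\|_K\le R\tau^{r-1/2}$.
\end{lemma}

\begin{proof}
The case $r=1/2$ is immediate. For $r>1/2$, note that $\|QL_K^{1/2}\|^2\le\Tr(QL_KQ)\le\tau$ by \eqref{tau}. Since $Q^{2r-1}=Q$, the Cordes inequality gives $\|QL_K^{r-1/2}\|\le\tau^{r-1/2}$.
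\end{proof}

The next proposition adapts the randomized range finder argument of \cite{hmt}. Related approximation bounds for random features appear in \cite{bach,dlm}.

\begin{proposition}\label{prop:gauss}
Under Assumption \ref{A3}, if $L\ge256\log N$, then $\eta_\rho\le C(L^{-1/s}+\mu)$ on an event $\mathcal E_2$ of probability at least $1-4N^{-8}$.
\end{proposition}

\begin{proof}
Let $T=P_1L_KP_1$, acting on $\mathcal H_1$, and let $t=(8C_0/L)^{1/s}$. The eigenvalues of $T$ are dominated by those of $L_K$, so $\Tr[T(T+tI)^{-1}]\le L/8$. Let $\Pi$ be the spectral projection of $T$ for $[t,\infty)$, and put $T_0=T(I-\Pi)$. Then
$$
\operatorname{rank}\Pi\le L/4,\qquad\|T_0\|\le t,\qquad\Tr T_0\le tL/4 .
$$
Define $\Omega:\mathbb R^L\to\mathcal H_1$ by $\Omega a=L^{-1/2}\sum_\ell a_\ell\omega_\ell$. We need three properties of this Gaussian matrix.

First, a standard Gaussian $q\times L$ matrix with $q\le L$ has least singular value at least $\sqrt L-\sqrt q-u$, with probability at least $1-e^{-u^2/2}$ \cite[Theorem II.13]{ds}. Take $u=\sqrt L/4$. With probability at least $1-e^{-L/32}$, the map $\Pi\Omega$ has a right inverse of norm at most $4$ on the range of $\Pi$.

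Second, $E\|T_0^{1/2}\Omega\|\le\|T_0\|^{1/2}+(\Tr T_0/L)^{1/2}\le\frac32\sqrt t$ by \cite[Proposition 10.1]{hmt}. This norm is a $\sqrt{t/L}$-Lipschitz function of the Gaussian entries. Hence $\|T_0^{1/2}\Omega\|\le2\sqrt t$ with probability at least $1-e^{-L/8}$.

Third, let $\zeta(x)=|L^{-1/2}(\omega_\ell(x))_\ell-\Psi(x)|$. For fixed $x$, the values $\omega_\ell(x)$ are independent centered Gaussians of variance $\|P_1K_x\|_K^2\le\tau$. Gaussian concentration gives $\Pr(\zeta(x)>u\sqrt\tau)\le e^{-L(1+u)^2/2}$ for $u\ge0$, so $E\zeta(x)^2\le2\tau e^{-L/2}$. By Markov's inequality, $\|\zeta\|_\rho^2\le\tau/N$ with probability at least $1-2Ne^{-L/2}$.

Let $\mathcal E_2$ be the intersection of these three events. Take $g$ with $\|Qg\|_K=1$, and put $g_1=P_1g$, so that $\|g_1\|_K\le1$. Choose $a$ with $\Pi\Omega a=\Pi g_1$ and $|a|\le4$. Since $\Pi(g_1-\Omega a)=0$,
$$
\|g_1-\Omega a\|_\rho=\|T_0^{1/2}(g_1-\Omega a)\|_K\le9\sqrt t .
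$$
The choice of $\Xi'$ gives $\|Qg-g_1\|_\rho=\|(I-P')Qg\|_\rho\le\sqrt{\tau/N}$. Also $\|\Omega a-\Psi_a\|_\rho\le|a|\,\|\zeta\|_\rho\le4\sqrt{\tau/N}$. As $\tau/N\le\mu$, we conclude that $\eta_\rho\le(9\sqrt t+5\sqrt\mu)^2+16\mu$.
\end{proof}

\subsection{Error of the global approximations}

We compare every $v_k$ with the same element
$$
v_\infty=\sum_jw_jA_jf_\rho .
$$
In this way the error of approximating $f_\rho$ cancels from the differences in \eqref{lep}.

\begin{proposition}\label{prop:global}
Let Assumptions \ref{A1} and \ref{A2} hold with $1/2\le r\le1$, and let $N$ be large enough in terms of $M$ and $\gamma$. There is an event $\mathcal E_3\subset\mathcal E_1$ of probability at least $1-CN^{-8}$ on which
\begin{equation}\label{global}
\|v_k-v_\infty\|_{\rho,k}\le\beta_k(3R\lambda_k^r+C_1U_k),\qquad0\le k\le K^* .
\end{equation}
\end{proposition}

\begin{proof}
Condition on the inputs and the basis, and suppose that $\mathcal E_1$ holds. The maps $A_j$, the numbers $\beta_k,U_k$ and the Hilbert norms $\|\cdot\|_{\rho,k}$ are then fixed. Let $\varepsilon=(\varepsilon_{D_1},\dots,\varepsilon_{D_m})\in\mathbb R^N$ be the noise vector, and write $H_j=L_{K,D_j}+\lambda_kI$. Then
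\begin{equation}\label{dec}
v_k-v_\infty=-\lambda_k\sum_jw_jA_jH_j^{-1}f_\rho+B_k\varepsilon,\qquad B_k\varepsilon:=\sum_jw_jA_jH_j^{-1}S_{D_j}^T\varepsilon_{D_j}.
\end{equation}
By \eqref{equiv2} and the Cordes inequality,
$$
\lambda_k\|H_j^{-1/2}f_\rho\|_K\le\lambda_k\|H_j^{r-1}\|\,\|H_j^{1/2-r}L_K^{r-1/2}\|\,R\le\sqrt2R\lambda_k^r .
$$
By \eqref{stab}, the first term in \eqref{dec} therefore has norm at most $3\beta_kR\lambda_k^r$.

Regard $H_j^{-1/2}S_{D_j}^T$ as a map on Euclidean space. Its squared Hilbert--Schmidt norm is $\mathcal N_{D_j}(\lambda_k)/|D_j|$, and its squared operator norm is at most $1/|D_j|$. Using \eqref{stab} and $w_j^2/|D_j|=w_j/N$, we get
\begin{equation}\label{B}
\|B_k\|_{HS}^2\le\frac{4\beta_k^2}{N}\sum_jw_j\mathcal N_{D_j}(\lambda_k),\qquad\|B_k\|^2\le\frac{4\beta_k^2}{N}.
\end{equation}

The coordinates of $\varepsilon$ are independent and centered, with variance at most $\gamma^2$. Hence $\|B_k\varepsilon\|_{\rho,k}\le2\gamma\|B_k\|_{HS}$ with probability at least $3/4$. Let $\varepsilon'$ be obtained from $\varepsilon$ by setting to zero the coordinates of modulus greater than $10M\log N$. Assumption \ref{A1} gives $\Pr(\varepsilon'\ne\varepsilon)\le CN^{-9}$. So for large $N$, the median of $\|B_k\varepsilon'\|_{\rho,k}$ is at most $2\gamma\|B_k\|_{HS}$.

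By Talagrand's inequality \cite[Theorem 6.6]{talagrand}, a convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $u$ with probability at most $4e^{-u^2/16}$. Take $u=12\sqrt{\log N}$ and rescale. With probability at least $1-4N^{-9}$,
$$
\|B_k\varepsilon'\|_{\rho,k}\le2\gamma\|B_k\|_{HS}+120M\|B_k\|\log^{3/2}N\le C_1\beta_kU_k,
$$
where the last step uses \eqref{B}. A union bound over $k$ and the event $\varepsilon'\neq\varepsilon$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We start with a bound that always holds. Let $Y=\max_{i,j}|y_{i,j}|$, so that $EY^4\le CN$. Comparison with zero in the two ridge problems gives $\|f_{D_j,\lambda_k}\|_K\le Y/\sqrt\delta$ and $|a_j(g)|\le\|g\|_K/\sqrt\delta$. Hence $\|\hat p\|_K$ and $\|\hat f\|_\infty$ are at most $3NY$. This proves the theorem for bounded $N$, so we may assume that $N$ is large. By the Cauchy--Schwarz inequality, it also shows that an event of probability $O(N^{-8})$ contributes $O(N^{-3/2})$ to either expected squared error. We may therefore work on $\mathcal E_2\cap\mathcal E_3$, or on $\mathcal E_3$ when $\Psi=0$.

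Let $k_0$ be the least $k\le K^*$ with $3R\lambda_k^r\le C_1U_k$, and let $k_0=K^*$ if there is none. Write $\tilde\lambda=\lambda_{k_0}$ and $\lambda_*=N^{-1/(2r+s)}$. Condition \eqref{size} says that $\delta\le\lambda_*$. For large $N$ we have $k_0\ge1$, since $K^*\geq 1$ and $U_0^2\le(1+\log^3N)/N$. The minimality of $k_0$ and the inequality $U_{k_0}\le\sqrt2U_{k_0-1}$ then give
\begin{equation}\label{U}
U_{k_0}\le C\tilde\lambda^r .
\end{equation}
If $\tilde\lambda>2\lambda_*$, then $k_0<K^*$, because $\lambda_{K^*}<2\delta$. In that case
$$
9R^2\tilde\lambda^{2r}\le C_1^2U_{k_0}^2\le\frac{C_1^2}{N}\Big(\sum_jw_j\mathcal N_{D_j}(\lambda_*)+\log^3N\Big).
$$
The map $A\mapsto\Tr[A(A+\lambda_*I)^{-1}]$ is concave, so $E\mathcal N_{D_j}(\lambda_*)\le\mathcal N(\lambda_*)\le C_0\lambda_*^{-s}$. Moreover $\log^3N\le C\lambda_*^{-s}$ and $\lambda_*^{-s}/N=\lambda_*^{2r}$. Together with Jensen's inequality, this yields
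\begin{equation}\label{lam}
E\tilde\lambda^{2r}\le C\lambda_*^{2r},\qquad E\tilde\lambda^{2r-1}\le C\lambda_*^{2r-1}.
\end{equation}

The sequences $\beta_k$ and $U_k$ are nondecreasing, and the norms $\|\cdot\|_{\rho,k}$ are nonincreasing in $k$. For $k_0<l\le K^*$, \eqref{equiv2} and \eqref{global} thus give
$$
\|v_{k_0}-v_l\|_{j,l}\le\sqrt{3/2}\,\big(\|v_{k_0}-v_\infty\|_{\rho,k_0}+\|v_l-v_\infty\|_{\rho,l}\big)\le4\sqrt{3/2}\,C_1\beta_lU_l\le5C_1\beta_lU_l .
$$
Hence $k_j^*\le k_0$ for every $j$. Now \eqref{lep} and \eqref{equiv2} give $\|v_{k_j^*}-v_{k_0}\|_{\rho,k_0}\le5\sqrt2C_1\beta_{k_0}U_{k_0}$. Averaging over $j$ and using \eqref{global} and \eqref{U}, we obtain
\begin{equation}\label{key}
\|\hat v-v_\infty\|_{\rho,k_0}^2\le C\beta_{k_0}^2\tilde\lambda^{2r}=C(\tilde\lambda+\eta)\tilde\lambda^{2r-1}.
\end{equation}

The first component of $v_\infty$ is $Pf_\rho$, and it carries the weight $\tilde\lambda+\eta$ in the norm. So \eqref{key} gives $\|\hat p-Pf_\rho\|_K^2\le C\tilde\lambda^{2r-1}$. Lemma \ref{lem:res} and \eqref{lam} now prove \eqref{up2}.

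By \eqref{appr} and Lemma \ref{lem:res}, $\|F_{v_\infty}-f_\rho\|_\rho^2\le2R^2\eta\tau^{2r-1}$. Considering the cases $\tilde\lambda\le\tau$ and $\tilde\lambda>\tau$ and using \eqref{eta}, we also have $\eta\tilde\lambda^{2r-1}\le\eta\tau^{2r-1}+2\tilde\lambda^{2r}$. Therefore \eqref{key} implies
$$
\|\hat f-f_\rho\|_\rho^2\le C\big(\tilde\lambda^{2r}+\eta\tau^{2r-1}\big).
$$
On $\mathcal E_2\cap\mathcal E_3$ we have $\eta\le C(L^{-1/s}+\tau\delta)$, by \eqref{etarho} and Proposition \ref{prop:gauss}. With \eqref{lam} this proves \eqref{up1}. When $\Psi=0$, we use $\eta\le2\tau$ instead and obtain \eqref{up3}. \qed

\subsection{Proof of Theorem \ref{T2}}

From now on $K$ is the kernel \eqref{matern}. The distributions we construct have $y=f_\rho(x)$, so Assumption \ref{A1} holds. For a signed measure $u$ on $\mathcal X$ write $K_u=\int K_x\,du(x)$. Then $\langle g,K_u\rangle_K=\int g\,du$ for $g\in\HK$, and
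\begin{equation}\label{fourier}
\|K_u\|_K^2=c_{\nu,d}\int_{\mathbb R^d}\Big|\int e^{i\xi\cdot x}du(x)\Big|^2(1+|\xi|^2)^{-\nu-d/2}d\xi .
\end{equation}

\begin{lemma}\label{lem:eff}
Every marginal on $[0,1]^d$ satisfies $\mathcal N(\lambda)\le C\lambda^{-s_0}$ for all $\lambda>0$, with $C$ depending only on $\nu$ and $d$.
\end{lemma}

\begin{proof}
For $\lambda\ge1$ use $\mathcal N(\lambda)\le1/\lambda$. For $\lambda<1$, apply \eqref{power} with $\ell=\lceil\lambda^{-s_0}\rceil$ centers. The eigenvalues of $L_K$ after the $\ell$-th sum to at most $\Tr(QL_KQ)\le C\ell^{-\theta}$. So $\mathcal N(\lambda)\le\ell+C\ell^{-\theta}/\lambda\le C\lambda^{-s_0}$.
\end{proof}

\begin{lemma}\label{lem:source}
Let $du=w\,d\rho_X$ with $w\in L^2_{\rho_X}$, and let $1/2\le r\le1$. Then $K_u=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le\|w\|_\rho^{2r-1}\|K_u\|_K^{2-2r}$.
\end{lemma}

\begin{proof}
We have $K_u=L_Kw$ and $\|K_u\|_K=\|L_K^{1/2}w\|_\rho$. Take $h_\rho=L_K^{1-r}w$, and apply H\"older's inequality in the spectral expansion of $w$.
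\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $J=\lfloor\nu\rfloor+1$ and $1/h=(J+1)\lceil(2L)^{1/d}\rceil$, and let $G=\{0,h,\dots,1-h\}^d$. Then $|G|\asymp L$ and $h^{2\nu}=|G|^{-\theta}$. We identify measures on $G$ with vectors in $\mathbb R^G$, and write $\mathbb K$ for the kernel matrix of $G$. Restricting \eqref{fourier} to $[-\pi/h,\pi/h]^d$ and using Parseval's identity gives
\begin{equation}\label{mineig}
u^T\mathbb Ku=\|K_u\|_K^2\ge ch^{2\nu}|u|^2,\qquad u\in\mathbb R^G .
\end{equation}

\emph{The marginals.} Partition $G$ into sets $G_i$, $i\in\mathcal I$. If $r\le1$, each $G_i$ consists of $J+1$ consecutive points in the first coordinate direction. If $r>1$, each $G_i$ is a single point. In both cases $|\mathcal I|\ge2L$. Let
$$
\rho_{X,i}=(1-\alpha)\,\mathrm{Unif}(G_i)+\alpha\,\mathrm{Unif}(G),\qquad\alpha=\tfrac14|G|^{1/s_0-1/s}\le\tfrac14 .
$$
The first summand contributes an operator of rank at most $J+1$ to $L_K$. Lemma \ref{lem:eff}, applied to $\mathrm{Unif}(G)$, gives for $\lambda\le1$
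$$
\mathcal N(\lambda)\le J+1+\min\{|G|,C(\alpha/\lambda)^{s_0}\}\le J+1+C|G|^{1-s/s_0}(\alpha/\lambda)^s\le C\lambda^{-s},
$$
with $C$ depending only on $\nu$ and $d$. For $\lambda>1$ we have $\mathcal N(\lambda)\le\lambda^{-1}\le\lambda^{-s}$. So Assumption \ref{A3} holds.

\emph{The regression functions.} We construct $u_i\in\mathbb R^G$ such that $f_i=K_{u_i}$ satisfies Assumption \ref{A2} for $\rho_{X,i}$, and
\begin{equation}\label{indep}
\Big|\sum_ib_iu_i\Big|\ge ch^{2\nu(r'-1)}|b|\qquad\text{for all }b\in\mathbb R^{\mathcal I}.
\end{equation}

Let first $r\le1$. Let $\Delta_i$ be the finite difference of order $J$ on $G_i$, with weights $(-1)^l\binom Jl$. Its Fourier transform has modulus at most $\min\{2,h|\xi|\}^J$. Since $J>\nu$, \eqref{fourier} gives $\|K_{\Delta_i}\|_K\le Ch^\nu$. The density of $\Delta_i$ with respect to $\rho_{X,i}$ is bounded by a constant. By Lemma \ref{lem:source}, the choice $u_i=ch^{2\nu(r-1)}\Delta_i$ meets Assumption \ref{A2} if $c$ is small. The supports of the $u_i$ are disjoint, so \eqref{indep} holds.

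Now let $r>1$ and $G_i=\{z\}$. Let $\sigma$ be the largest eigenvalue of $L_K$ for $\rho_{X,i}$, and let $\phi$ be an eigenfunction with $\|\phi\|_K=1$. Then $|\phi|\le1$ and
$$
1-\alpha\le\sigma=\|\phi\|_\rho^2\le(1-\alpha)\phi(z)^2+\alpha .
$$
Hence $3/4\le\sigma\le1$ and $(1-\alpha)|\phi(z)|\ge1/2$. The function $f_i=R\sigma^{r-1/2}\phi$ satisfies Assumption \ref{A2}. It equals $K_{u_i}$ for $u_i=R\sigma^{r-3/2}\phi\,\rho_{X,i}$. Form the square matrix whose $i$-th column is the measure $\phi\,\rho_{X,i}$. It is the sum of a diagonal matrix with entries of modulus at least $1/2$ and a matrix with entries of modulus at most $\alpha/|G|$. Its least singular value is thus at least $1/2-\alpha\ge1/4$. The factors $R\sigma^{r-3/2}$ are bounded below, so \eqref{indep} holds again.

\emph{Averaging.} We finish with the usual dimension argument; see, for example, \cite{hsu}. Suppose that vectors $z_i$, $i\in\mathcal I$, in a Hilbert space satisfy $\|\sum_ib_iz_i\|\ge\varrho|b|$ for all $b$. By the Eckart--Young theorem, every subspace $W$ of dimension at most $L$ satisfies
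\begin{equation}\label{EY}
\frac1{|\mathcal I|}\sum_i\operatorname{dist}(z_i,W)^2\ge\frac{|\mathcal I|-L}{|\mathcal I|}\varrho^2\ge\frac{\varrho^2}2 .
\end{equation}
Apply this in $\mathbb R^G$ to $z_i=f_i|_G=\mathbb Ku_i$ and $W=V|_G$. By \eqref{mineig} and \eqref{indep} we may take $\varrho=ch^{2\nu r'}$. Each $\rho_{X,i}$ gives mass at least $\alpha/|G|$ to every point of $G$. Hence, for every realization of $V$,
$$
\frac1{|\mathcal I|}\sum_i\inf_{g\in V}\int(f_i-g)^2d\rho_{X,i}\ge\frac{c\alpha}{|G|}h^{4\nu r'}=\frac c4|G|^{-1/s-(2r'-1)\theta},
$$
where we used $1/s_0=1+\theta$. The law of $V$ does not depend on $i$. Taking expectations and choosing the worst $i$ proves \eqref{low1}.

For \eqref{low2}, apply \eqref{EY} in $\HK$ to $z_i=f_i$, with $\varrho=ch^{\nu(2r'-1)}$. Each $f_i$ is the representative of least norm, since it is a combination of kernel sections at points of the support of $\rho_{X,i}$.
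\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Let $u$ be a signed measure of total variation one, with $t=\|K_u\|_K^2>0$. Take $\rho_X=|u|$ and $f_\rho=Rt^{r-1}K_u$. By Lemmas \ref{lem:eff} and \ref{lem:source}, this defines a member of $\mathcal P(r,s_0)$. If $\int g\,du=0$, then
\begin{equation}\label{ann}
\|f_\rho-g\|_\rho\ge\int(f_\rho-g)\,du=Rt^r .
\end{equation}
So it suffices to find a nonrandom $u$ with $t\ge cL^{-\theta}$ that annihilates $V$ with probability at least $1/2$.

In case (i), divide $\mathcal X$ into cubes of side $h=1/\lceil(2L)^{1/d}\rceil$. At most half of the cubes contain a center in their interior. Hence some fixed open cube $z+(0,h)^d$ contains no center with probability at least $1/2$. Fix a nonzero $\varphi_0\in C_c^\infty((0,1)^d)$, and put
$$
\varphi(x)=\varphi_0\big((x-z)/h\big),\qquad du_0=(1-\Delta)^{\nu+d/2}\varphi\,dx ,
$$
where $\Delta$ is the Laplacian. As $\nu+d/2$ is an integer, $u_0$ is supported in that cube, and its total variation is at most $Ch^{-2\nu}$. By \eqref{matern}, $K_{u_0}$ is a fixed positive multiple of $\varphi$. Therefore
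$$
\|K_{u_0}\|_K^2=c\int\varphi\,(1-\Delta)^{\nu+d/2}\varphi\,dx\ge ch^{-2\nu}.
$$
Normalizing $u_0$ to total variation one gives a measure $u$ with $t\ge ch^{2\nu}\ge cL^{-\theta}$. For every $\xi$ outside the open cube, $\int K_\xi\,du=K_u(\xi)=0$, as required.

In case (ii), let $h=|x_0-x_1|$. Rescaling a fixed smooth bump gives a function $\varphi$ with $0\le\varphi\le1$, $\varphi(x_0)=1$, $\varphi(x_1)=0$ and $\|\varphi\|_K^2\le Ch^{-2\nu}$. If $g\in V$ and $\|\varphi-g\|_\infty=\epsilon$, then
$$
1-2\epsilon\le g(x_0)-g(x_1)\le(1+\epsilon)/4,
$$
so $\epsilon\ge1/3$. By the Hahn--Banach and Riesz theorems, there is a measure $u$ of total variation one that annihilates $V$ and satisfies $\int\varphi\,du\ge1/3$. Then $1/3\le\|\varphi\|_K\|K_u\|_K$, so $t\ge ch^{2\nu}\ge cL^{-\theta}$. In both cases \eqref{ann} proves the theorem. \qed

\begin{thebibliography}{99}
\small
\bibitem{bach} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18(21):1--38, 2017.
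\bibitem{bmm} G. Blanchard, P. Math\'e and N. M\"ucke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.
\bibitem{cdv} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7:331--368, 2007.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland, 2001.
\bibitem{dlm} L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.
\bibitem{furuta} T. Furuta. Norm inequalities equivalent to L\"owner--Heinz theorem. \emph{Rev. Math. Phys.} 1:135--137, 1989.
\bibitem{hmt} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53:217--288, 2011.
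\bibitem{hsu} D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.
\bibitem{kapralov} M. Kapralov, N. Nouri, I. Razenshteyn, A. Velingker and A. Zandieh. Scaling up kernel ridge regression via locality sensitive hashing. arXiv:2003.09756, 2020.
\bibitem{kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR Izv.} 11:317--333, 1977.
\bibitem{lepskii} O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35:454--466, 1991.
\bibitem{lin} S.-B. Lin. Lepskii principle for distributed kernel ridge regression. arXiv:2409.05070, 2024.
\bibitem{lgz} S.-B. Lin, X. Guo and D.-X. Zhou. Distributed learning with regularized least squares. \emph{J. Mach. Learn. Res.} 18(92):1--31, 2017.
\bibitem{mathe} P. Math\'e. Random approximation of Sobolev embeddings. \emph{J. Complexity} 7:261--281, 1991.
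\bibitem{minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127:111--119, 2017.
\bibitem{rcr} A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nystr\"om computational regularization. In \emph{Advances in Neural Information Processing Systems} 28, 2015.
\bibitem{rr} A. Rudi and L. Rosasco. Generalization properties of learning with random features. In \emph{Advances in Neural Information Processing Systems} 30, 2017.
\bibitem{talagrand} M. Talagrand. A new look at independence. \emph{Ann. Probab.} 24:1--34, 1996.
\bibitem{tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8:1--230, 2015.
\bibitem{wang} D. Wang, X. Liu, S.-B. Lin and D.-X. Zhou. Adaptive distributed kernel ridge regression: a feasible distributed learning scheme for data silos. arXiv:2309.04236, 2023.
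\bibitem{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{ws} Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. \emph{IMA J. Numer. Anal.} 13:13--27, 1993.
\bibitem{ypw} Y. Yang, M. Pilanci and M. J. Wainwright. Randomized sketches for kernels: fast and optimal nonparametric regression. \emph{Ann. Statist.} 45:991--1023, 2017.
\bibitem{zhang} Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{J. Mach. Learn. Res.} 16:3299--3340, 2015.
\end{thebibliography}

\end{document}
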